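\documentclass{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,tikz,algorithm,algpseudocode}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{example}[theorem]{Example}
\newcommand{\MA}{\mathit{MA}}
\newcommand{\LA}{\mathit{LA}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cT}{\mathcal{T}}

\title{The price of fixing paths in robust flow decomposition\\ without upper bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study adjustable robust flow decomposition in acyclic networks with $N$ explicitly listed scenarios of lower bounds and no upper bounds. Stinzend\"orfer, Schiewe and Oliveira showed that the number of paths and their total weight can each be minimized in polynomial time. We determine, up to an absolute constant, how well both can be minimized together. If $k\ge2$ paths are necessary and $k+r$ paths are fixed in advance, the worst-case weight is $1+\Theta(kN/(r+N))$ times its minimum. For scenarios with a common support, fixing the paths in advance is at most $1+\sqrt N$ times as expensive as fixing only their number. For square $N$ and suitable objective coefficients, a planar grid comes arbitrarily close to half of this factor. Finally, for small fixed $\varepsilon$, the weight factor $O(N/\varepsilon)$ that we obtain with $(1+\varepsilon)k$ paths is NP-hard to improve by more than a constant, even when a single solution minimizes both objectives.
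\end{abstract}

\section{Introduction}\label{sec:intro}

Many planning tasks ask for weighted source-to-sink paths that together meet a demand on every edge of a network. In vehicle scheduling, a path is the route of a vehicle and its weight is the capacity provided. An operator wants few routes and little total capacity. These goals compete, because a vehicle that is large enough for one busy trip carries its capacity along its whole route. When the demand is uncertain and the routes must be published early, the same routes also have to serve every scenario.

Stinzend\"orfer, Schiewe and Oliveira \cite{SSO} model this situation by the \emph{minimum weighted inexact flow decomposition problem} (MWIFDP), which charges $a_y$ per path and $a_w$ per unit of weight. Without upper bounds on the edges, they solve the cases $a_y=0$ and $a_w=0$ in polynomial time and prove NP-hardness for $a_y,a_w>0$. For uncertain bounds, they propose a more adjustable formulation $\MA$, which fixes only the number of paths in advance, and a less adjustable formulation $\LA$, which fixes the paths themselves. They prove that $\MA$ is never more expensive than $\LA$ and measure the difference experimentally.

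We ask how far these results can be pushed. Can the two polynomial cases be combined into one good solution, and how much can fixing the paths cost? Throughout, there are no upper bounds and the $N$ scenarios are listed explicitly. Let $\kappa$ and $\omega$ be the smallest number of paths and the smallest weight that $\LA$ can achieve separately. We obtain the following results.
\begin{itemize}
\item For $\kappa\ge2$, the weight needed with $\kappa+r$ fixed paths is $\bigl(1+\Theta(\kappa N/(r+N))\bigr)\omega$ in the worst case. The constants are independent of all three parameters. For $N=1$, our bounds on the factor differ by at most one (Theorem~\ref{thm:tradeoff}).
\item If all scenarios have the same support, the optimal values of $\LA$ and $\MA$ differ by a factor of at most $1+\sqrt N$. For square $N$, no bound below $(1+\sqrt N)/2$ holds for all $a_y,a_w$ (Theorem~\ref{thm:gap}). The order $\sqrt N$ remains necessary when every scenario is a flow that is positive on all edges (Theorem~\ref{thm:positive}).
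\item In polynomial time, one can find at most $(1+\varepsilon)\kappa$ paths with weight at most $(1+N/\varepsilon)\omega$. For every fixed $N$ and small fixed $\varepsilon$, this is optimal up to an absolute constant unless $\mathrm P=\mathrm{NP}$, even on instances that have a solution with $\kappa$ paths and weight $\omega$ (Theorem~\ref{thm:hard}).
\item For fixed $a_y,a_w>0$, the MWIFDP and $\MA$ have a $2$-approximation, and $\LA$ has a $(1+\sqrt N)$-approximation. Unless $\mathrm P=\mathrm{NP}$, none of them has a polynomial-time approximation scheme (PTAS), and $\LA$ has no constant-factor approximation (Corollaries~\ref{cor:approx} and~\ref{cor:ptas}, Theorem~\ref{thm:noconstant}).
\end{itemize}

Section~\ref{sec:lit} discusses earlier work, and Section~\ref{sec:def} states the problems. Section~\ref{sec:tradeoff} determines the trade-off between paths and weight, which we use in Section~\ref{sec:gap} to compare the two adjustable formulations. The hardness results follow in Section~\ref{sec:hard}, and open questions in Section~\ref{sec:concl}.

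\section{Literature review}\label{sec:lit}

\subsection{Flow decomposition and path covers}

Decomposing a given flow into the fewest paths is NP-hard \cite{VCCM} and APX-hard \cite{HHKRS}. The authors of \cite{HHKRS} also trade the number of paths against the fraction of the flow that is decomposed. Interval bounds on the edges were introduced in \cite{WRM}. The minimum number of paths covering all edges, called the width, and its relation to exact decompositions are studied in \cite{Width,GJMT}. In particular, \cite{Width} shows that a flow need not contain a path carrying its value divided by the width. In these works, the load of an edge is bounded from above. In our setting, an edge may be overloaded at the price of additional weight. For this variant, we know of no results beyond those in \cite{SSO}.

\subsection{Covering with few weighted terms}

A similar trade-off arises when a traffic matrix is covered by few weighted permutation matrices \cite{RV,CDP,TD,WYHL}. Towles and Dally \cite{TD} and Wu et al.\ \cite{WYHL} divide the entries by a common number and cover the quotients and the remainders separately. Our algorithm applies their idea to paths and lets all scenarios share the paths that cover the remainders. Our main contribution is the matching lower bounds. The related max-coloring problem \cite{EL} does not allow a demand to be split among several terms.

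\subsection{Adjustable robustness}

Adjustable robustness goes back to \cite{BGGN}. Other flow models fix the flow on prescribed edges across scenarios \cite{BKS} or precompute a small family of flows against edge failures \cite{ACPPS}. The closest work to ours is \cite{SSO}. Besides $\MA$ and $\LA$, it considers a \emph{naive approach}, which solves every scenario separately and takes the union of the paths. It gives no worst-case ratio between any two of the three.

\section{Flow decomposition without upper bounds}\label{sec:def}

Let $G(V,E)$ be a directed acyclic graph with source $s$ and sink $t$ in which every edge lies on an $s$-$t$-path. Parallel edges are allowed, and ``path'' always means $s$-$t$-path. A \emph{scenario} is a nonzero vector $f\in\mathbb N_{\ge0}^E$ of lower bounds. An \emph{instance} consists of $G$ and a list of scenarios $f^1,\dots,f^N$. It has a \emph{common support} if the set $\{e:f^\xi_e>0\}$ does not depend on $\xi$.

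\begin{definition}[Cover]
A family $\cP$ of paths with weights $w\in\mathbb N_{\ge0}^{\cP}$ \emph{covers} a scenario $f$ if $\sum_{P\ni e}w_P\ge f_e$ for all $e\in E$. An edge is \emph{used} if it lies on a path of $\cP$.
\end{definition}

\begin{problem}[Adjustable formulations \cite{SSO}]
A \emph{solution} of $\LA$ consists of one family $\cP$ and weights $w^1,\dots,w^N$ such that $(\cP,w^\xi)$ covers $f^\xi$ for every $\xi$. Its \emph{weight} is $\cW=\max_\xi\sum_Pw^\xi_P$, and the objective is to minimize $a_y|\cP|+a_w\cW$. In $\MA$, each scenario may use its own family, and all families have the same size. We denote the optimal values by $z_{\LA}$ and $z_{\MA}$.
\end{problem}

For $a_y=a_w=1$, these are the formulations of \cite[Section~5.3]{SSO} without upper bounds. For $N=1$, both are the MWIFDP without upper bounds. Unless stated otherwise, ``solution'' refers to $\LA$.

Let $\kappa$ be the minimum number of paths that together contain every edge with a positive lower bound in some scenario. Let $\omega$ be the maximum over $\xi$ of the minimum weight of a cover of $f^\xi$. Both are found by minimum flow computations \cite[Lemmas~12 and~13]{SSO}. Every solution has at least $\kappa$ paths and weight at least $\omega$, and under a common support the same holds in $\MA$. Hence
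\begin{equation}\label{eq:lb}
z_{\LA}\ge a_y\kappa+a_w\omega,\qquad\text{and}\qquad z_{\MA}\ge a_y\kappa+a_w\omega\ \text{ under a common support.}
\end{equation}

Example~\ref{ex:linear} shows that a ratio $z_{\LA}/z_{\MA}$ sublinear in $N$ requires both of our assumptions, and that the naive approach does not achieve it.

\begin{example}\label{ex:linear}
Let $a_y=a_w=1$. If $G$ consists of $N$ parallel edges and scenario $\xi$ demands one unit on edge $\xi$ only, then $z_{\MA}=2$ and $z_{\LA}=N+1$.

Now place $N$ pairs of parallel edges in series. Let scenario $\xi$ have lower bounds $(2,1)$ on pair $\xi$ and $(1,2)$ on all other pairs. The optimal cover of a single scenario consists of two paths with weights $2$ and $1$, and the heavier path determines $\xi$. The naive approach therefore uses at least $N$ paths, whereas two edge-disjoint paths of weight $2$ give $z_{\LA}\le6$. If we add upper bounds equal to the lower bounds, then $z_{\MA}=5$ but $z_{\LA}\ge N$, because the $N$ scenarios are linearly independent.
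\end{example}

\section{The trade-off between paths and weight}\label{sec:tradeoff}

\subsection{An upper bound}

Algorithm~\ref{alg} divides all lower bounds by an integer $\delta$. The remainders are covered by paths common to all scenarios, and the quotients by paths specific to one scenario.

\begin{algorithm}[ht]
\caption{Covering quotients and remainders}\label{alg}
\begin{algorithmic}[1]
\State \textbf{given} an instance and an integer $\delta\ge1$
\State compute $\kappa$ paths containing all supports, and give them weight $\delta-1$ in every scenario
\For{$\xi=1,\dots,N$}
\State compute an integer flow $g^\xi\ge\lfloor f^\xi/\delta\rfloor$ of minimum value
\State decompose $g^\xi$ into at most $|E|$ paths with positive integer weights
\State add these paths, with $\delta$ times their weight in scenario $\xi$ and weight $0$ otherwise
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:alg}
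Algorithm~\ref{alg} runs in polynomial time and returns a solution with at most $\kappa+N\lfloor\omega/\delta\rfloor$ paths and weight at most $\omega+(\delta-1)\kappa$.
\end{lemma}
\begin{proof}
All steps are standard flow computations \cite{AMO}. The output is feasible because $f^\xi_e\le\delta\lfloor f^\xi_e/\delta\rfloor+\delta-1$. Dividing a minimum-weight cover of $f^\xi$ by $\delta$ gives a fractional flow of value at most $\omega/\delta$ that dominates $\lfloor f^\xi/\delta\rfloor$. By the integrality of minimum flows, $g^\xi$ has value at most $\lfloor\omega/\delta\rfloor$. It thus contributes at most $\lfloor\omega/\delta\rfloor$ paths, whose total weight in scenario $\xi$ is at most $\omega$.
\end{proof}

\begin{corollary}\label{cor:approx}
For rational $\varepsilon>0$ and for $\varepsilon=\sqrt N$, a solution with at most $(1+\varepsilon)\kappa$ paths and weight at most $(1+N/\varepsilon)\omega$ can be found in polynomial time. Without upper bounds, $\LA$ therefore has a $(1+\sqrt N)$-approximation, and $\MA$ and the MWIFDP have a $2$-approximation.
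\end{corollary}
\begin{proof}
Apply Lemma~\ref{lem:alg} with $\delta=\lfloor N\omega/(\varepsilon\kappa)\rfloor+1$. For $\varepsilon=\sqrt N$, both factors equal $1+\sqrt N$, and \eqref{eq:lb} gives the claim for $\LA$. For $\MA$, treat every scenario separately with $N=\varepsilon=1$, and pad the smaller families with paths of weight zero.
\end{proof}

\subsection{Grid instances}

Our lower bounds rest on a graph in which the rows occupy $k$ paths, and every further path can descend through the rows only once.

\begin{definition}[Grid]
The graph $G_{k,L}$ contains $k$ internally disjoint paths, called \emph{rows}. Row $i$ consists of the edges
\[
\ell_{i,0},\ \sigma_{i,1},\ \ell_{i,1},\ \dots,\ \sigma_{i,L},\ \ell_{i,L}
\]
in this order. We call $\sigma_{i,j}$ a \emph{station} and $\ell_{i,j}$ a \emph{link}. For $1\le i<k$ and $1\le j\le L$, a \emph{connector} $c_{i,j}$ leads from the head of $\sigma_{i,j}$ to the tail of $\sigma_{i+1,j}$. \emph{Column} $j$ is the unique path that contains $\sigma_{1,j},\dots,\sigma_{k,j}$.
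\end{definition}

\begin{figure}[ht]
\centering
\begin{tikzpicture}[>=stealth,xscale=1.25,yscale=0.85]
\node[circle,draw,inner sep=2pt] (s) at (0,-2) {$s$};
\node[circle,draw,inner sep=2pt] (t) at (7,-2) {$t$};
\foreach \y in {1,2,3}{
 \foreach \x in {1,...,6}{\node[circle,fill,inner sep=1.1pt] (n-\y-\x) at (\x,-\y) {};}
 \draw[->] (s)--(n-\y-1); \draw[->] (n-\y-6)--(t);
 \foreach \p/\q in {2/3,4/5}{\draw[->] (n-\y-\p)--(n-\y-\q);}
 \foreach \p/\q in {1/2,3/4,5/6}{\draw[->,very thick] (n-\y-\p)--(n-\y-\q);}}
\foreach \p/\q in {1/2,3/4,5/6}{
 \draw[->,dashed] (n-1-\q)--(n-2-\p); \draw[->,dashed] (n-2-\q)--(n-3-\p);}
\end{tikzpicture}
\caption{The grid $G_{3,3}$. Stations are bold and connectors are dashed.}\label{fig:grid}
\end{figure}

Figure~\ref{fig:grid} shows an example. Along a path, neither index decreases, and every edge after a link $\ell_{i,j}$ has second index greater than $j$.

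The instance $I(k,N,h,M)$ has the graph $G_{k,Nh}$, whose columns are split into $N$ blocks of $h$ consecutive columns. Scenario $\xi$ has lower bound $M\ge1$ on the stations of block $\xi$, lower bound $1$ on all other stations and links, and $0$ on the connectors. The support is common, and $\kappa=k$. Giving weight $1$ to the rows and $M-1$ to the columns of block $\xi$ shows that
\begin{equation}\label{eq:single}
\text{each scenario has a cover with $k+h$ paths and weight $k+h(M-1)$.}
\end{equation}

\begin{lemma}\label{lem:grid}
Every solution of $I(k,N,h,M)$ with at most $k+r$ paths satisfies
\[
\cW\ge M\cdot\max\Bigl\{1,\ k-\frac{r(k-1)}{Nh}\Bigr\}.
\]
\end{lemma}
\begin{proof}
Fix $i<k$. At least $i$ paths end in rows $1,\dots,i$, and at least $k-i$ paths start in rows $i+1,\dots,k$. These $k$ paths are distinct, and none of them passes from row $i$ to row $i+1$. Hence at most $r$ connectors between these two rows are used.

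Summing over $i$, some column $j$ has $u\le r(k-1)/(Nh)$ used connectors. The unused connectors split its stations into $k-u\ge1$ runs of consecutive rows. A path that contains two stations of column $j$ contains all connectors of that column between them, so no path meets two runs. In the scenario whose block contains column $j$, the paths meeting each run have total weight at least $M$.
\end{proof}

For one scenario, a sharper statement holds. If there is just one additional path fewer than there are columns, the weight is as large as it would be with the rows alone.

\begin{lemma}\label{lem:stair}
Every solution of $I(k,1,r+1,M)$ with at most $k+r$ paths has weight at least $kM$.
\end{lemma}
\begin{proof}
Set $j_1=r+1$. For $i<k$, let $j_{i+1}=j_i-1$ if $j_i\ge1$ and $c_{i,j_i}$ is used, and let $j_{i+1}=j_i$ otherwise.

Suppose that $j_k=0$. Select the $k$ links $\ell_{i,j_i}$ and the $r+1$ connectors $c_{i,j_i}$ at which the sequence decreases. All selected edges are used. After $\ell_{i,j_i}$, a path contains only edges with indices $i'\ge i$ and $j'>j_i$. After $c_{i,j_i}$, it contains only edges with $i'>i$ and $j'\ge j_i$. In both cases, none of these edges is selected. So no path contains two selected edges, and there are at least $k+r+1$ paths, a contradiction.

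Hence all stations $\sigma_{i,j_i}$ exist. Suppose a path contains $\sigma_{i,j_i}$ and $\sigma_{i',j_{i'}}$ with $i<i'$. Then $j_{i'}\ge j_i$, so $j_i=j_{i+1}=\dots=j_{i'}$ and the path contains $c_{i,j_i}$. This contradicts $j_{i+1}=j_i$. The $k$ stations are thus covered by disjoint sets of paths, each of total weight at least $M$.
\end{proof}

When $r$ is much larger than $kN$, these bounds are not informative. We then let the demand move gradually from one row to another.

\begin{lemma}\label{lem:ladder}
Let $k\ge2$, $N,M\ge1$ and $r\ge0$ be integers, and put $p=\lfloor k/2\rfloor$ and $T=\lfloor2r/(Np)\rfloor+1$. There is an instance with $N$ scenarios, a common support, $\kappa=k$ and $\omega\le k+pMT$ in which every solution with at most $k+r$ paths has weight at least $pM(T+\frac12)$.
\end{lemma}
\begin{proof}
Take $p$ copies of $G_{2,NT}$ that share only $s$ and $t$. If $k$ is odd, add an edge $(s,t)$ with lower bound $1$ in all scenarios. Split the columns of each copy into $N$ blocks of $T$ consecutive columns, and let $g_\xi(j)$ be the number of columns of block $\xi$ with index at most $j$. In each copy, scenario $\xi$ has lower bound $0$ on connectors, $1$ on stations, and
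\[
1+M(T-g_\xi(j))\ \text{ on }\ell_{1,j},\qquad 1+Mg_\xi(j)\ \text{ on }\ell_{2,j}.
\]
Then $\kappa=k$. Weight $1$ on the rows and on the extra edge, together with weight $M$ on the columns of block $\xi$, covers scenario $\xi$. This proves the bound on $\omega$.

Consider a solution with at most $k+r$ paths. In each copy, the paths through $\ell_{1,NT}$ and those through $\ell_{2,0}$ are distinct and contain no connector. Counting the extra edge as well, at least $k$ paths contain no connector. Every other path contains at most one, so at most $r$ connectors are used.

Call a copy \emph{complete} for $\xi$ if all $T$ connectors of its block $\xi$ are used. Some scenario $\xi$ has at most $r/(NT)<p/2$ complete copies. In this scenario, every copy carries weight at least $MT$ because of $\ell_{1,0}$. An incomplete copy has an unused connector $c_{1,j}$ in block $\xi$. No path of the solution then contains both $\ell_{1,j-1}$ and $\ell_{2,j}$, so this copy carries weight at least
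\[
M(T-g_\xi(j-1))+Mg_\xi(j)=M(T+1).
\]
Summing over the copies completes the proof.
\end{proof}

\subsection{The worst-case trade-off}

For an instance with $\kappa=k$, consider the smallest value of $\cW/\omega$ among the solutions with at most $k+r$ paths. Let $\beta(k,N,r)$ be the supremum of this value over all such instances with $N$ scenarios.

\begin{theorem}\label{thm:tradeoff}
For all integers $k\ge2$, $N\ge1$ and $r\ge0$,
\[
1+\frac1{22}\cdot\frac{kN}{r+N}\ \le\ \beta(k,N,r)\ \le\ 1+2\cdot\frac{kN}{r+N},
\qquad
\frac k{r+1}\ \le\ \beta(k,1,r)\ \le\ 1+\frac k{r+1}.
\]
The lower bounds already hold for instances with a common support.
\end{theorem}
\begin{proof}
Put $x=kN/(r+N)$ and $q=\lfloor r/N\rfloor+1$. For $\delta=\lfloor\omega/q\rfloor+1$ we have $\lfloor\omega/\delta\rfloor\le q-1$. Lemma~\ref{lem:alg} therefore gives at most $k+r$ paths and weight at most $(1+k/q)\omega$. Both upper bounds follow, since $q\ge\max\{1,r/N\}\ge(r+N)/(2N)$, and $q=r+1$ for $N=1$.

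For the lower bounds, let $M\to\infty$. Lemma~\ref{lem:stair} and \eqref{eq:single} give $\beta(k,1,r)\ge k/(r+1)$. For general $N$, we distinguish two cases. If $x\ge5$, apply Lemma~\ref{lem:grid} with $h=\lfloor2r/N\rfloor+1$. It gives $\cW\ge Mk/2$, so
\[
\beta(k,N,r)\ge\frac k{2h}\ge\frac x4\ge1+\frac x{20}.
\]
If $x<5$, apply Lemma~\ref{lem:ladder}. As $p\ge k/3$, we have $T\le1+6/x\le11/x$. Hence $\beta(k,N,r)\ge1+1/(2T)\ge1+x/22$.
\end{proof}

\section{The price of fixing paths}\label{sec:gap}

\subsection{Scenarios with a common support}

In the grid, $\MA$ needs just one additional path, which it places on the column of the realized scenario. In $\LA$, one must pay either for many columns or for heavy rows.

\begin{theorem}\label{thm:gap}
Without upper bounds, every instance with $N$ scenarios and a common support satisfies
\[
z_{\LA}\le(1+\sqrt N)\,z_{\MA}.
\]
Conversely, let $N$ be a square, let $a_w=1$, and let $a_y=\lambda$ be a positive integer. Then there is such an instance on a planar graph with $O(N^{3/2})$ edges for which
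\[
z_{\LA}\ge\frac{\lambda}{2\lambda+1}(1+\sqrt N)\,z_{\MA}.
\]
\end{theorem}
\begin{proof}
The upper bound follows from Corollary~\ref{cor:approx} with $\varepsilon=\sqrt N$ and from \eqref{eq:lb}.

For the lower bound, let $N=n^2$ and consider $I(n+1,N,1,\lambda n)$. By \eqref{eq:single},
\[
z_{\MA}\le\lambda(n+2)+n+\lambda n\le(2\lambda+1)(n+1).
\]
A solution of $\LA$ has $n+1+r$ paths for some $r\ge0$. By Lemma~\ref{lem:grid}, its objective value is at least
\[
\lambda(n+1+r)+\lambda n\Bigl(n+1-\frac rn\Bigr)=\lambda(n+1)^2.\qedhere
\]
\end{proof}

For the objective $a_y=a_w=1$ of \cite{SSO}, the lower bound on the ratio is $(1+\sqrt N)/3$. It tends to $(1+\sqrt N)/2$ as $\lambda$ grows.

\subsection{Scenarios that are positive flows}

The grid scenarios vanish on the connectors and violate flow conservation. Neither feature is needed for a gap of order $\sqrt N$. To show this, we use the following consequence of the Margulis--Gabber--Galil expanders \cite[Theorem~8.2]{HLW}, which are $8$-regular and whose nontrivial eigenvalues have absolute value at most $5\sqrt2$. Let $D=8^{12}=2^{36}$. For every square $q$, the twelfth power of the adjacency matrix is a symmetric nonnegative integer $q\times q$ matrix $A$ with row sums $D$ and
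\[
\|A/D-J/q\|_2\le(5\sqrt2/8)^{12}<1/4,
\]
where $J$ is the all-ones matrix.

\begin{theorem}\label{thm:positive}
Let $a_y=a_w=1$. There is a constant $c_0>0$ such that, for every $N$, some instance without upper bounds whose $N$ scenarios are $s$-$t$-flows, positive on all edges, satisfies $z_{\LA}\ge c_0\sqrt N\,z_{\MA}$.
\end{theorem}
\begin{proof}
Let $q=\lceil N^{1/4}\rceil^2$, so that $\sqrt N\le q\le4\sqrt N$, and let $k=Dq$. Take layers $V_0,\dots,V_T$ of $q$ nodes each, where $T$ is chosen below. Join $u\in V_{i-1}$ to $v\in V_i$ by $A_{uv}$ parallel edges. Join $s$ to each node of $V_0$, and each node of $V_T$ to $t$, by $D$ parallel edges. This graph has $Z=qD^{T+2}$ paths. The all-ones vector $\mathbf1$ is a flow of value $k$, so it splits into $k$ paths of weight one.

Given paths $Q_1,\dots,Q_N$, define $f^\xi=\mathbf1+k\chi_{Q_\xi}$, where $\chi_Q$ is the incidence vector of $Q$. Each scenario has a cover with $k+1$ paths and weight $2k$. Thus $z_{\MA}\le4k\le16D\sqrt N$.

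Let $x=\lfloor N/37\rfloor$. We count the tuples $(Q_1,\dots,Q_N)$ that admit a solution with at most $x$ paths and weight at most $kq/4$. After padding with paths of weight zero, there are at most $Z^x$ families. Each has at most $C=(kq)^x$ possible weight vectors per scenario, and $C$ does not depend on $T$.

Fix a family and a weight vector. Let $S_i\subseteq V_i$ be the set of nodes whose paths have total weight at least $k$. Then $|S_i|\le q/4$. If $\mathbf1+k\chi_Q$ is covered, then $Q$ visits $S_i$ for every $i$. We bound the number of such $Q$ by the standard estimate for walks on expanders \cite[Section~3]{HLW}. With $\Pi_i$ the coordinate projection onto $S_i$,
\[
\|\Pi_{i-1}(A/D)\Pi_i\|_2\le\frac{\sqrt{|S_{i-1}||S_i|}}q+\frac14\le\frac12.
\]
The number of such paths is therefore
\[
D^2\,\mathbf1^{\!\top}\Pi_0A\Pi_1\cdots A\Pi_T\mathbf1\le qD^{T+2}2^{-T}=Z2^{-T}.
\]
Among all $Z^N$ tuples, the fraction that we are counting is thus at most
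\[
Z^xC^N2^{-TN}=(qD^2)^xC^N\,2^{-(N-36x)T}.
\]
Since $36x<N$, this is less than $1$ for large $T$. Any tuple that is not counted satisfies $z_{\LA}\ge\min\{x+1,kq/4\}\ge N/37$.
\end{proof}

\section{Hardness of approximation}\label{sec:hard}

The instances above have no solution that is good in both objectives. We now show that such a solution is hard to find even when it exists.

\subsection{Few additional paths}

We use the following theorem of Petrank \cite{Pet} on three-dimensional matching. Let $\cT\subseteq\{1,\dots,h\}^3$, where each value occurs in each coordinate at most $B$ times. A \emph{matching} is a set of triples no two of which agree in any coordinate. There are an integer $B$ and a constant $\gamma\in(0,1)$ for which it is NP-hard to distinguish whether the maximum size $\nu$ of a matching equals $h$ or is at most $(1-\gamma)h$. We may assume that each value occurs in each coordinate at least once, since otherwise $\nu<h$ is evident.

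Let $d_y$ be the number of triples with second coordinate $y$, and let $m=|\cT|-h=\sum_y(d_y-1)$. We place a copy of the matching problem at every crossing of a grid.

\begin{definition}[Cell]
A \emph{cell} has the following pairwise disjoint \emph{main edges}:
\begin{itemize}
\item as inputs, $h$ \emph{north} edges numbered $1,\dots,h$, and $m$ \emph{west} edges;
\item one \emph{triple} edge $e_\tau$ for each $\tau\in\cT$;
\item as outputs, $h$ \emph{south} edges numbered $1,\dots,h$, and $m$ \emph{east} edges, of which $d_y-1$ form group $y$.
\end{itemize}
A connector from $e$ to $e'$ is an edge from the head of $e$ to the tail of $e'$. For each $\tau=(x,y,z)$, there are connectors to $e_\tau$ from north edge $x$ and from every west edge. There are also connectors from $e_\tau$ to south edge $z$ and to every east edge of group $y$.
\end{definition}

A path that traverses a cell contains exactly one input, one triple edge and one output of that cell.

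\begin{lemma}\label{lem:cell}
Suppose that $|\cT|+b$ paths traverse a cell and use all its main edges. Then at least $h-\nu-2b$ south edges are used only by paths that enter the cell from the west.
\end{lemma}
\begin{proof}
For every south edge used by a path from the north, choose one such path. The triples on the chosen paths form a set $F$ with distinct third coordinates. It suffices to show that $|F|\le\nu+2b$.

Let $n_x$ be the number of paths on north edge $x$. All $|\cT|$ inputs are used, so $\sum_x(n_x-1)\le b$. At most $n_x$ triples of $F$ have first coordinate $x$. Deleting at most $b$ triples therefore makes the first coordinates distinct.

Let $p_y\ge d_y$ be the number of paths on the triple edges with second coordinate $y$. Then $\sum_y(p_y-d_y)=b$. At least $d_y-1$ of these $p_y$ paths leave through east group $y$, so at most $1+p_y-d_y$ leave to the south. Deleting at most $b$ further triples thus makes the second coordinates distinct. The remaining triples form a matching.
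\end{proof}

\begin{theorem}\label{thm:hard}
There is a constant $c>0$ such that the following holds for every fixed $N\ge1$ and $0<\varepsilon\le c/2$. Given integers $k,W$ and an instance without upper bounds that has $N$ scenarios and a common support, it is NP-hard to distinguish between these cases:
\begin{enumerate}
\item[(i)] $\kappa=k$, $\omega=W$, and there is a solution with $k$ paths and weight $W$;
\item[(ii)] every solution with at most $(1+\varepsilon)k$ paths has weight at least $(cN/\varepsilon)W$.
\end{enumerate}
\end{theorem}
\begin{proof}
Set $c=\gamma^2/(64B)$, $R=\lfloor\gamma N/(8B\varepsilon)\rfloor$ and $M=RB$. Then $R\ge N$ and $R\ge\gamma N/(16B\varepsilon)$.

\emph{Construction.} Arrange cells $(i,j)$ in $R$ rows and $N$ columns. Identify the south edges of $(i,j)$ with the north edges of $(i+1,j)$, and the east edges of $(i,j)$ with the west edges of $(i,j+1)$. The remaining inputs start at $s$, and the remaining outputs end at $t$. Scenario $j$ has lower bound $M$ on the north and south edges of column $j$, lower bound $1$ on all other main edges, and $0$ on connectors.

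The number of edges leaving $s$, and the sum of their lower bounds in any scenario, are
\begin{equation}\label{eq:kW}
k=Nh+Rm\le RBh=Mh\qquad\text{and}\qquad W=k+(M-1)h\le2Mh.
\end{equation}
Hence $\kappa\ge k$ and $\omega\ge W$.

\emph{The case $\nu=h$.} In every cell, route the north edges through the triples of a perfect matching to the south edges. Exactly $d_y-1$ triples with second coordinate $y$ remain, so the west edges can be routed through the remaining triples to the east edges. This gives $k$ paths that use all main edges, namely $h$ in each column and $m$ in each row. In scenario $j$, give weight $M$ to the paths of column $j$ and weight $1$ to the others. This proves (i).

\emph{The case $\nu\le(1-\gamma)h$.} Consider a solution with $k+r$ paths, where $0\le r\le\varepsilon k$. Let $|\cT|+b_{ij}$ be the number of its paths that traverse cell $(i,j)$. For $2\le d\le R+N$, select
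\begin{itemize}
\item the inputs of the cells with $i+j=d$,
\item the edges leaving $s$ of the cells with $i+j>d$, and
\item the edges entering $t$ of the cells with $i+j<d$.
\end{itemize}
Every row contributes $m$ selected edges and every column contributes $h$, so $k$ edges are selected. The value $i+j$ increases by one from each cell of a path to the next. Every path therefore contains exactly one selected edge. All selected edges are used, which gives $\sum_{i+j=d}b_{ij}\le r$. Summing over $d$ and averaging over the columns, we find a column $j$ with
\[
\sum_{i=1}^Rb_{ij}\le\frac{(R+N-1)r}N\le\frac{2Rr}N\le\frac{\gamma Rh}4.
\]
The last step uses $r\le\varepsilon RBh\le\gamma Nh/8$.

By Lemma~\ref{lem:cell}, the paths that enter cell $(i,j)$ from the west have total weight at least $M(\gamma h-2b_{ij})$ in scenario $j$. A path enters column $j$ from the west at most once, so these weights add up. With \eqref{eq:kW},
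\[
\cW\ge M\Bigl(\gamma Rh-2\sum_ib_{ij}\Bigr)\ge\frac{\gamma RMh}2\ge\frac{\gamma R}4W\ge\frac{cN}\varepsilon W.\qedhere
\]
\end{proof}

In case (i), Corollary~\ref{cor:approx} finds at most $(1+\varepsilon)k$ paths with weight at most $(1+N/\varepsilon)W$. For small $\varepsilon$, its dependence on both $N$ and $\varepsilon$ is therefore optimal unless $\mathrm P=\mathrm{NP}$. The case $N=1$ also strengthens the NP-hardness result in \cite[Lemma~14]{SSO}.

\begin{corollary}\label{cor:ptas}
For fixed $a_y,a_w>0$, the MWIFDP without upper bounds has no PTAS unless $\mathrm P=\mathrm{NP}$. The same holds for $\MA$ and $\LA$.
\end{corollary}
\begin{proof}
Use the construction with $N=1$ and $\varepsilon=c/2$. In case (i), the optimal value is $a_yk+a_wW$. In case (ii), it is larger by at least $\min\{a_y\varepsilon k,a_wW\}$, since $\kappa\ge k$ and $\omega\ge W$. As $k\le W\le2Mk$ and $M$ is a constant, the two values differ by a constant factor greater than one.
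\end{proof}

\subsection{Many scenarios}

In the experiments of \cite{SSO}, $\LA$ is much harder to solve than $\MA$. The two formulations also differ in their approximability. We use the theorem of Dinur, Regev and Smyth \cite{DRS}: for every constant $C\ge2$, it is NP-hard to distinguish $2$-colorable $3$-uniform hypergraphs from those that are not $C$-colorable. Here, a coloring is proper if no hyperedge is monochromatic.

\begin{theorem}\label{thm:noconstant}
Let $a_y,a_w>0$ be fixed, and let $N$ be part of the input. Then $\LA$ without upper bounds is NP-hard to approximate within any constant factor. This holds even on series-parallel graphs with positive lower bounds on all edges.
\end{theorem}
\begin{proof}
Fix $j\ge1$, and let $C=(6^j)^{6^j}$. Given a $3$-uniform hypergraph $H=(U,\mathcal E_1)$, form its lexicographic powers. That is, let $\mathcal E_{i+1}$ consist of the sets
\[
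\bigcup_{u\in e}\{u\}\times F_u\subseteq U^{i+1}\qquad\text{with }e\in\mathcal E_1\text{ and }F_u\in\mathcal E_i\text{ for }u\in e.
\]
The family $\mathcal E_j$ has polynomial size, and each of its sets has $3^j$ elements. For each $F\in\mathcal E_j$, take a bundle of parallel edges labeled by the elements of $F$, and put these bundles in series. There is one scenario for each $v\in U^j$. It has lower bound $2^j$ on the edges labeled $v$ and $1$ on all other edges.

Suppose that $H$ has a proper $2$-coloring. Color $U^j$ coordinatewise with $2^j$ colors. By induction on $j$, each color occurs at most $2^j$ times in each $F\in\mathcal E_j$. So for each color, some $2^j$ paths contain all edges whose label has that color. Add $3^j$ paths that contain all edges. Scenario $v$ gives weight $2^j$ to the paths of its color and weight $1$ to the added paths. Both the number of paths and the weight equal $4^j+3^j$, so $z_{\LA}\le2(a_y+a_w)4^j$.

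Now suppose that $H$ is not $C$-colorable. Then every $C$-coloring of $U^i$ makes some set of $\mathcal E_i$ monochromatic. Indeed, for a coloring of $U^{i+1}$, induction gives a monochromatic set $\{u\}\times F_u$ for each $u$. Assign its color to $u$ and take a monochromatic $e\in\mathcal E_1$.

Assume that some solution has fewer than $6^j$ paths and weight less than $6^j$. Coloring each scenario by its weight vector uses at most $C$ colors. Hence all scenarios of some $F\in\mathcal E_j$ have the same weight vector. This vector puts weight at least $2^j$ on each of the $3^j$ parallel edges of the bundle of $F$, a contradiction. Therefore $z_{\LA}\ge\min\{a_y,a_w\}6^j$. The ratio between the two cases grows without bound in $j$.
\end{proof}

\section{Conclusions}\label{sec:concl}

For flow decomposition without upper bounds, we have determined up to an absolute constant how much weight can be saved by additional fixed paths. For $N$ scenarios with a common support, the worst-case price of fixing the paths is $\Theta(\sqrt N)$. The upper bound takes only $N+1$ minimum flow computations once $\omega$ is known, whereas the naive approach can lose a factor of order $N$. With few additional paths, no polynomial-time algorithm improves the weight guarantee by more than a constant unless $\mathrm P=\mathrm{NP}$.

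Three questions remain open. First, the leading constant in Theorem~\ref{thm:gap} is only known to lie between $1/2$ and $1$. Second, the best approximation ratio for the MWIFDP without upper bounds is greater than $1$ (unless $\mathrm P=\mathrm{NP}$) and at most $2$, and we do not know its value. Third, our examples show that the order $\sqrt N$ is optimal relative to $z_{\MA}$ and to the bound \eqref{eq:lb}. Relative to $z_{\LA}$ itself, we exclude only constant ratios, so an algorithm with a slower growth in $N$ may exist.

\end{document}
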